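# A One-Factor Proof of the Parsimonious Property in Tensor Dimension Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Parsimonious tensor dimension reduction (pTDR), introduced by Xing, Zeng, Ye and Zhong, summarizes a tensor predictor by rank-one projections chosen one after another. Its main theorem is a population statement about a centered predictor with nonsingular covariance. Under the linear, decomposable variance and coverage conditions, the span of the chosen directions contains the central tensor dimension reduction subspace and lies in the dimension folding subspace. We give a short, self-contained proof under the same hypotheses, for tensors of any order. The original proof compares a maximizer with a second tensor obtained by projecting all of its factors. Here a single factor is moved along a line, on which the criterion is a constant divided by a quadratic. The same argument proves both inclusions for the population version of the alternating algorithm, provided each stage starts at a positive value of the criterion and updates every factor at least once. This version is always well defined, whereas an example shows that global maximizers may fail to exist.

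**Keywords:** dimension folding, rank-one tensor, sliced inverse regression, sufficient dimension reduction

## 1 Introduction

A tensor predictor is an array of measurements indexed in several ways at once. A rank-one projection of it assigns one weight vector to each mode, which keeps the weights few and interpretable. Two examples show why such projections are wanted, and why their number matters.

*Example 1: Multi-tissue expression.* In the aging study of Xing et al. (2025), each subject contributes an $884\times4$ array of genes by tissues. A general linear index has 3536 coefficients. A rank-one index is described by 884 gene weights and 4 tissue weights.

*Example 2: Two bilinear indices.* Suppose $Y$ depends on a matrix $\mathbf X$ through $u_1^\top\mathbf Xv_1$ and $u_2^\top\mathbf Xv_2$, with $u_1,u_2$ linearly independent and $v_1,v_2$ linearly independent. Reducing rows and columns separately retains all four indices $u_r^\top\mathbf Xv_s$, although two suffice.

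Sufficient dimension reduction looks for a few indices given which the response is independent of the predictor. For vector predictors, sliced inverse regression (Li, 1991) finds them from the inverse mean, and Chen and Li (1998) describe it as a sequence of maximal correlation problems. For arrays, dimension folding (Li et al., 2010) and tensor sliced inverse regression (Ding and Cook, 2015) reduce each mode separately, as in Example 2. Zhong et al. (2015) instead extract rank-one indices sequentially, and Lin et al. (2025) develop nonlinear versions of both approaches. The *parsimonious property*, Theorem 3.1 of Xing et al. (2025), relates the two linear approaches. Under the conditions recalled in Section 3.1, the sequential rank-one directions capture the whole central subspace and never leave the dimension folding subspace.

The only earlier proof of this property that we know is that of Xing et al. (2025). Most of its work goes into the upper inclusion, and two features of that part can be avoided. *First*, it splits every factor of an order-$m$ tensor in two and expands the product into $2^m$ terms. It then uses the covariance matrix of the deflated predictor to compare one of these terms with the full sum. *Second*, this comparison changes all the factors together. It therefore concerns global maximizers, while the algorithm optimizes one factor at a time.

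We replace the comparison by one identity. Move the $i$th factor along a line orthogonal to the target subspace of mode $i$. On this line the criterion has the form
$$
\frac{\text{positive constant}}{c_0+2c_1t+c_2t^2}.
$$
A maximum at $t=0$ forces $c_1=0$, and this is exactly the orthogonality that places the factor in its target subspace. No multilinear expansion, projected competitor or deflated covariance matrix is needed, and neither is global optimality.

Several ingredients are inherited. The induction over stages, the observation that irrelevant directions affect only the denominator, and the argument for the lower inclusion come from Xing et al. (2025). We shorten the last of these by using the covariance inner product. The first implication of Lemma A.1 is Theorem 3.1 of Li (1991), and we include its standard proof. Varying one factor is a familiar device in best rank-one approximation (Lim, 2005; Friedland et al., 2013, Lemma 1). There it exhibits each optimal factor as a contraction of the target tensor, and hence as an element of a minimal subspace (see Nouy, 2015, Section 1.3). Our contribution is to apply this device to the deflated pTDR criterion. None of these results is assumed in the proofs.

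## 2 Parsimonious Tensor Dimension Reduction

### 2.1 Model setup

Let $\mathbf X\in\mathbb R^{p_1\times\cdots\times p_m}$ be a random tensor. As in the original proof, we take $\mathrm E(\mathbf X)=0$ and assume that the covariance matrix $\Sigma$ of $\mathrm{vec}(\mathbf X)$ is nonsingular. For tensors $a$ and $b$, write
$$
X_a=\langle\mathbf X,a\rangle,\qquad
\langle a,b\rangle_\Sigma=\mathrm{cov}(X_a,X_b)=\mathrm{vec}(a)^\top\Sigma\,\mathrm{vec}(b).
$$
The symbol $\perp$ always refers to the inner product $\langle\cdot,\cdot\rangle_\Sigma$. A rank-one tensor is an outer product $b=b^{(1)}\circ\cdots\circ b^{(m)}$, and $b^{(i)}\in\mathbb R^{p_i}$ is its $i$th factor.

The pTDR model is $Y=g(X_{\gamma_1},\dots,X_{\gamma_d},\varepsilon)$, where $\gamma_1,\dots,\gamma_d$ have rank one and $\varepsilon$ is independent of $\mathbf X$. We use it in the form
$$
Y\perp\!\!\!\perp\mathbf X\mid X_{\gamma_1},\dots,X_{\gamma_d}.\tag{1}
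$$
The central tensor dimension reduction subspace $\mathcal S_{Y|\mathbf X}$ is the span of such a family that is contained in the span of every other. It is assumed to exist, and one may take $\gamma_1,\dots,\gamma_d$ to span it. Put
$$
\mathcal S^{(i)}=\mathrm{span}\{\gamma_1^{(i)},\dots,\gamma_d^{(i)}\}.
$$
The dimension folding subspace $\mathcal S^{(1)}\circ\cdots\circ\mathcal S^{(m)}$ is spanned by the rank-one tensors whose $i$th factor lies in $\mathcal S^{(i)}$ for every $i$.

### 2.2 Population directions of the pTDR model

Suppose linearly independent rank-one tensors $\beta_1,\dots,\beta_k$ have been chosen. Let $\mathcal F_k$ be their span, with $\mathcal F_0=\{0\}$, and let $\Gamma$ have columns $\mathrm{vec}(\beta_1),\dots,\mathrm{vec}(\beta_k)$. Deflation replaces the index $X_a$ by
$$
R_a=X_a-\mathrm{vec}(a)^\top\Sigma\Gamma(\Gamma^\top\Sigma\Gamma)^{-1}\Gamma^\top\mathrm{vec}(\mathbf X),
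$$
with $R_a=X_a$ when $k=0$. Xing et al. (2025) denote this variable by $\langle\mathbf X_{(k)},a\rangle$.

Thus $R_a$ is the least squares residual of $X_a$ on $X_{\beta_1},\dots,X_{\beta_k}$. It has mean zero, is linear in $a$, and vanishes exactly when $a\in\mathcal F_k$. Moreover,
$$
a\perp\mathcal F_k\quad\Longrightarrow\quad R_a=X_a\ \text{ and }\ \mathrm{cov}(R_a,R_b)=\langle a,b\rangle_\Sigma\ \text{ for all }b,\tag{2}
$$
because $X_a$ is then uncorrelated with the regressors, and $X_b-R_b$ is a linear combination of them.

The next direction $\beta_{k+1}$ is a maximizer, over rank-one $b$, of
$$
L_{k+1}(b)=\frac{\mathrm{var}[\mathrm E(R_b\mid Y)]}{\mathrm{var}(R_b)},\tag{3}
$$
where $0/0$ is read as $0$. The procedure stops at
$$
K=\min\{k: L_{k+1}(b)=0\text{ for every rank-one }b\}.\tag{4}
$$
Before this stage $L_{k+1}(\beta_{k+1})>0$, so $\beta_{k+1}\notin\mathcal F_k$ and linear independence is preserved.

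### 2.3 Population version of the SIDR algorithm

The sequential iterative dimension reduction (SIDR) algorithm of Xing et al. (2025) maximizes a sample version of (3) in one factor at a time. The following is its population counterpart, with the number and order of the updates left free.

**Algorithm 1: Population SIDR.** Begin with $k=0$.

1. If $L_{k+1}$ vanishes on all rank-one tensors, set $K=k$ and stop. Otherwise choose a rank-one $b$ with $L_{k+1}(b)>0$.
2. Perform finitely many updates, at least one in each mode. An update in mode $i$ replaces $b^{(i)}$ by a maximizer of $L_{k+1}$ with the other factors held fixed.
3. Set $\beta_{k+1}=b$, increase $k$ by one, and return to Step 1.

When the algorithm does not stop, the numerator of (3) is a nonzero polynomial in the factors. Factors drawn from any joint density therefore give a valid start with probability one.

## 3 Theoretical results

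### 3.1 Main conditions

The three conditions are those of Xing et al. (2025).

**Condition 1 (Linear Condition).** *For every tensor $a$, the conditional mean $\mathrm E(X_a\mid X_{\gamma_1},\dots,X_{\gamma_d})$ is an affine function of $X_{\gamma_1},\dots,X_{\gamma_d}$.*

**Condition 2 (Decomposable Variance Condition).** *$\Sigma=\Sigma_m\otimes\cdots\otimes\Sigma_1$ for some $\Sigma_i\in\mathbb R^{p_i\times p_i}$.*

**Condition 3 (Coverage Condition).** *Each $\gamma\in\mathcal S_{Y|\mathbf X}$ satisfies $\Sigma\,\mathrm{vec}(\gamma)=\mathrm{vec}(\eta)$ for some $\eta\in\mathrm{span}\{\mathrm E(\mathbf X\mid Y)\}$.*

Here $\mathrm{span}\{\mathrm E(\mathbf X\mid Y)\}$ is the smallest subspace that contains $\mathrm E(\mathbf X\mid Y)$ almost surely.

*Remark 3.1:* Each $\Sigma_i$ is a nonzero multiple of a principal submatrix of $\Sigma$. After changing signs in pairs, we may therefore take every $\Sigma_i$ symmetric and positive definite. Condition 2 is used only through the product rule for rank-one tensors,
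$$
\langle a,b\rangle_\Sigma=\prod_{i=1}^m a^{(i)\top}\Sigma_i\,b^{(i)},\tag{5}
$$
which follows from $\mathrm{vec}(b)=b^{(m)}\otimes\cdots\otimes b^{(1)}$.

### 3.2 Main results

**Theorem 3.1 (Parsimonious Property; Xing et al., 2025).** *In the setting of Section 2.1, suppose that model (1) and Conditions 1–3 hold. Let $\beta_1,\dots,\beta_K$ be any successive maximizers of (3), stopped according to (4). Then*
$$
\mathcal S_{Y|\mathbf X}\subseteq\mathcal F_K\subseteq\mathcal S^{(1)}\circ\cdots\circ\mathcal S^{(m)}.\tag{6}
$$

The proof is in Appendix A.1. The maximizers need not be unique. Their existence is part of the definition of $\mathcal F_K$, here as in the original statement. Since the proof uses optimality in only one factor at a time, it also gives a result that presupposes no maximizer.

**Theorem 3.2 (One-Sweep Property).** *In the setting of Section 2.1, suppose that model (1) and Conditions 1–3 hold. Then every update in Algorithm 1 has a solution. Every run stops with $K\le\prod_{i=1}^m\dim\mathcal S^{(i)}$, and its output satisfies (6).*

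In particular, a single sweep through the modes at each stage is enough for (6) in the population. Yang et al. (2026, Theorem 4.3) prove a population one-sweep result for a different method, spatial-sign multilinear principal component analysis.

## 4 A Worked Example

This section shows that Conditions 1–3 do not guarantee a global maximizer of (3), so that Theorem 3.2 covers additional cases. It is not used in the proofs.

Let $\mathbf X=(x_{rs})$ be a $2\times2$ matrix of independent standard normal variables, and put
$$
Z_1=x_{11},\qquad Z_2=\frac{x_{12}+x_{21}}{\sqrt2},\qquad Z_3=\frac{x_{12}-x_{21}}{\sqrt2}.
$$
Let $J$ be independent of $\mathbf X$ and equal to $1,2,3$ with probabilities $1/2,1/3,1/6$. Set $Y=J\,\mathrm{sign}(Z_J)$. Model (1) holds with the directions $e_1\circ e_1$, $e_1\circ e_2$ and $e_2\circ e_1$. Conditions 1 and 2 hold because $\mathrm{vec}(\mathbf X)$ is standard normal.

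Given $Y=\pm j$, the variable $Z_j$ has mean $\pm\sqrt{2/\pi}$, while the other two $Z$'s and $x_{22}$ have mean zero. Hence $\mathrm E(\mathbf X\mid Y)$ spans the same space as the three directions. Every other family satisfying (1) also satisfies Condition 1, so its span contains this space by the first implication of Lemma A.1. The space is therefore $\mathcal S_{Y|\mathbf X}$, and Condition 3 holds.

For $b=(b_{rs})$, these conditional means give
$$
6\pi\,\mathrm{var}[\mathrm E(X_b\mid Y)]=6b_{11}^2+4(b_{12}^2+b_{21}^2)-(b_{12}-b_{21})^2.
$$
So $L_1$ is maximized only at multiples of $e_1\circ e_1$. Deflation removes $x_{11}$, and for $b\notin\mathcal F_1$,
$$
6\pi L_2(b)=4-\frac{(b_{12}-b_{21})^2+4b_{22}^2}{b_{12}^2+b_{21}^2+b_{22}^2}.
$$
Along $b=(1,t)^\top\circ(1,t)^\top$ this tends to $4$ as $t\to0$. It equals $4$ only if $b_{12}=b_{21}\ne0$ and $b_{22}=0$, and such a matrix has rank two. Thus $L_2$ has no rank-one maximizer. Every run of Algorithm 1 nevertheless stops with three or four directions that satisfy (6).

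## 5 Discussions

The proof separates the roles of the hypotheses. The lower inclusion uses only the coverage condition and the stopping rule, however the directions were chosen. The upper inclusion uses only the model, Conditions 1 and 2, and the fact that each factor was optimal, with a positive criterion value, when it was last updated.

Both theorems are population statements. They do not assert that $K=\dim\mathcal S_{Y|\mathbf X}$. The asymptotic normality and sequential testing results of Xing et al. (2025) are separate questions and are not treated here.

## 6 Appendix: proofs of main theorems

### A.1 Proof of Theorem 3.1

**Lemma A.1.** *For every tensor $a$,*
$$
a\perp\gamma_1,\dots,\gamma_d\quad\Longrightarrow\quad\mathrm E(X_a\mid Y)=0\quad\Longrightarrow\quad a\perp\mathcal S_{Y|\mathbf X}.
$$
*The first implication assumes model (1) and Condition 1. The second assumes Condition 3.*

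*Proof.* Let $a\perp\gamma_1,\dots,\gamma_d$ and $H=\mathrm E(X_a\mid X_{\gamma_1},\dots,X_{\gamma_d})$. By Condition 1, $H$ is affine in variables uncorrelated with $X_a$, so $\mathrm E(H^2)=\mathrm E(HX_a)=0$. By (1) and the tower property, $\mathrm E(X_a\mid Y)=\mathrm E(H\mid Y)=0$.

If $\mathrm E(X_a\mid Y)=0$, then $\langle a,\eta\rangle=0$ for all $\eta\in\mathrm{span}\{\mathrm E(\mathbf X\mid Y)\}$. By Condition 3, $\langle a,\gamma\rangle_\Sigma=0$ for all $\gamma\in\mathcal S_{Y|\mathbf X}$. $\square$

**Lemma A.2.** *Assume model (1) and Conditions 1–2. Fix a mode $i$, and suppose $\beta_1^{(i)},\dots,\beta_k^{(i)}\in\mathcal S^{(i)}$. If $b$ has rank one, $L_{k+1}(b)>0$, and no change of $b^{(i)}$ alone increases $L_{k+1}$, then $b^{(i)}\in\mathcal S^{(i)}$.*

*Proof.* Let $u\in\mathbb R^{p_i}$ be $\Sigma_i$-orthogonal to $\mathcal S^{(i)}$, and let $a$ be $b$ with its $i$th factor replaced by $u$. By (5), $a\perp\gamma_1,\dots,\gamma_d$ and $a\perp\mathcal F_k$. By (2) and Lemma A.1, $\mathrm E(R_a\mid Y)=\mathrm E(X_a\mid Y)=0$. Using (2) again for the denominator, we obtain
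$$
L_{k+1}(b+ta)=\frac{\mathrm{var}[\mathrm E(R_b\mid Y)]}{\mathrm{var}(R_b)+2t\langle a,b\rangle_\Sigma+t^2\langle a,a\rangle_\Sigma}.
$$
The tensor $b+ta$ is $b$ with $i$th factor $b^{(i)}+tu$, so this function has a positive maximum at $t=0$. Hence $\langle a,b\rangle_\Sigma=0$.

By (5), $\langle a,b\rangle_\Sigma$ is a positive multiple of $u^\top\Sigma_ib^{(i)}$. So $b^{(i)}$ is $\Sigma_i$-orthogonal to every such $u$, which means that $b^{(i)}\in\mathcal S^{(i)}$. $\square$

*Proof of Theorem 3.1.* Lemma A.2 and induction on $k$ give $\beta_k^{(i)}\in\mathcal S^{(i)}$ for all $i$ and all $1\le k\le K$. This proves the upper inclusion.

At stage $K$, rule (4) gives $\mathrm E(R_a\mid Y)=0$ for every rank-one $a$, and hence for every $a$ by linearity. If $a\perp\mathcal F_K$, then $R_a=X_a$ by (2), so $a\perp\mathcal S_{Y|\mathbf X}$ by Lemma A.1. Thus $\mathcal F_K^\perp\subseteq\mathcal S_{Y|\mathbf X}^\perp$, which is the lower inclusion. $\square$

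### A.2 Proof of Theorem 3.2

*Proof.* Suppose $L_{k+1}(b)>0$. As $b^{(i)}$ varies, $R_b$ ranges over a nonzero finite-dimensional space of centered random variables. The ratio (3) is scale invariant and continuous on the unit sphere of that space, so it attains its maximum. Thus each update exists and keeps the criterion positive.

By Lemma A.2 and induction on $k$, each update in mode $i$ produces a factor in $\mathcal S^{(i)}$. Updates in other modes leave that factor unchanged. Since every mode is updated, each $\beta_k$ lies in $\mathcal S^{(1)}\circ\cdots\circ\mathcal S^{(m)}$.

Positivity gives $\beta_{k+1}\notin\mathcal F_k$, so the algorithm stops after at most $\prod_i\dim\mathcal S^{(i)}$ stages. The lower inclusion follows from the last paragraph of Appendix A.1, which does not depend on how the directions were chosen. $\square$
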